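# A Non-Vanishing Nash Gap in Linear Quadratic Mean-Field Games with Communication Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the large population game of Aggarwal, Zaman and Başar. Each controller in this game learns its state through a threshold scheduler, an additive white Gaussian noise (AWGN) channel, and a decoder that predicts in open loop between transmissions. The mean-field policy was stated to be an $\epsilon$-Nash equilibrium with $\epsilon\to0$. For identical scalar agents, we show that this fails, and we quantify the loss. With uncoded transmission of the prediction error, the Nash gap has a positive limit for every pole $a\neq0$ and all positive thresholds and noise variances. For suitable weakly unstable plants, a deviating agent nearly halves its cost. We then allow all predictive encoders with bounded mean-square error, with channel feedback and no power constraint. The worst limiting ratio of the mean-field cost to the best-response cost is at most $1/(1-a^2)$ when $|a|<1$. For fixed $|a|>1$, it has exact order $\max\{1,\alpha/w^2\}^{1/3}$, where $\alpha$ is the threshold and $w^2$ is the process noise variance.

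## I. Introduction

A receiver in an event-triggered loop must decide what to do when nothing arrives. The usual choice is to propagate the last estimate through the plant model. With exact packets, symmetric noise and a symmetric threshold, this loses nothing, because the error restarts from zero and remains symmetric.

Aggarwal, Zaman and Başar [1] use this receiver in a linear quadratic mean-field game whose packets cross an AWGN channel. A noisy packet, however, leaves a skewed posterior, and the silence that follows moves its mean. We ask how much an agent can gain from this.

**Related Work:** For exact packets, optimality of the open-loop predictor and of certainty equivalent control is studied in [2]–[4], and recently in [5]. Reference [6] treats coded transmissions, with a controller that acts on the true conditional mean. Scheduling over an additive noise channel is analyzed in [7] for a memoryless source, where no posterior is carried between steps.

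That silence can be informative is well known [8]. The closest recent work [9] finds gains numerically, using learned schedulers and Gaussian-mixture noise. It lists symmetric noise with a symmetric trigger, under exact packets, among the cases with no gain. Here the noise is Gaussian and the trigger is symmetric, and the effect comes from the encoder and the channel. We know of no earlier lower bound on the loss in this setting.

**Contribution:** For identical scalar agents, we prove the following.

1. With the linear encoder and $a\ne0$, the Nash gap converges to a positive constant (Theorem 1). Thus the conclusion $\epsilon\to0$ of [1, Theorem 3] does not hold. The step that fails is Part 2 of the proof of [1, Lemma 1], which drops the conditioning on silence. The absence of a dual effect remains valid.
2. For every encoder with bounded mean-square error, the limiting cost ratio is at most $1/(1-a^2)$ if $|a|<1$, and at most $C(a)\max\{1,\alpha/w^2\}^{1/3}$ if $|a|>1$ (Theorem 2).
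3. For every $|a|>1$, an encoder with feedback and sufficiently large power attains the latter order (Theorem 3).
4. With the linear encoder, the ratio exceeds any number below two for suitable parameters (Theorem 4).

Section II sets up the game. Section III proves that the gap is positive and bounds the ratio. Section IV constructs the two examples, and Section V concludes.

**Notations:** We write $\varphi_s$ for the $N(0,s^2)$ density, $\langle x\rangle$ for the point mass at $x$, and $\mathcal W$ for the quadratic Wasserstein distance. Positive constants $c,C$ depend only on $a$ and may change between lines. The term $O(1)$ is bounded in the horizon $T$.

## II. Problem Formulation

We take the model of [1] with $N\ge2$ scalar agents of one type. Omitting the agent index,
$$X_{k+1}=aX_k+bU_k+W_k,\qquad b\ne0 .$$
The initial states, the process noises $W_k$ and the channel noises $v_k$ are independent zero-mean Gaussians. Their variances $\sigma_x^2,w^2,\sigma^2$ are positive.

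The decoder output starts at $Y_0=0$. For $k\geq1$, the scheduler computes
$$\delta_k=X_k-aY_{k-1}-bU_{k-1},\qquad \gamma_k=\mathbb I\{\delta_k^2\ge\alpha\},\qquad\alpha>0 .$$
If $\gamma_k=1$, the decoder receives $d_k=c_k+v_k$. Let $\mathcal F_k$ be generated by $(\gamma_l,\gamma_ld_l)_{l\le k}$. A predictive encoder chooses $c_k$ as a measurable function of $\delta_{1:k}$ and the channel history up to $k-1$. The *linear encoder* is $c_k=\delta_k$. As in [1], there is no power constraint.

The decoder of [1, eq. (3)] is
$$Y_k=aY_{k-1}+bU_{k-1}+m_k,\qquad m_k=\gamma_k\,\mathbb E\{\delta_k\mid\mathcal F_k\}.$$
We call $m_k$ the *jump*. The error $e_k=X_k-Y_k$ satisfies
$$\delta_{k+1}=ae_k+W_k,\qquad e_{k+1}=\delta_{k+1}-m_{k+1},$$
so it does not depend on the controls. Define the *bias* $\beta_k=\mathbb E\{e_k\mid\mathcal F_k\}$. It vanishes at transmissions and satisfies $\beta_k^2\le\alpha$.

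**Assumption 1.** The encoder satisfies $\sup_k\mathbb Ee_k^2<\infty$.

This is assumed throughout. It holds for the linear encoder, since the conditional mean is at least as accurate as $d_k$, which gives $\mathbb Ee_k^2\le\alpha+\sigma^2$ for $k\ge1$.

A decentralized controller observes its own $(U_{0:k-1},Y_{0:k})$, and hence its own jumps. A centralized one also observes the histories of the other agents. With $q,r>0$, agent $i$ pays
$$J_i^N=\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{k<T}\Big[q\Big(X_k^i-\frac1N\sum_jX_k^j\Big)^2+r(U_k^i)^2\Big].$$
Let $K>0$, $\lambda$ and $\Pi$ be given by the Riccati equation
$$K=q+a^2K-\lambda,\qquad \lambda=\frac{a^2b^2K^2}{r+b^2K},\qquad \Pi=\frac{abK}{r+b^2K}.$$
In particular,
$$(a^2-1)K\le\lambda\le a^2K.\tag{1}$$

Since the initial means vanish, the mean-field trajectory of [1] is zero, and the policy $\mu^*$ of [1] is $U_k=-\Pi Y_k$. Both assumptions of [1] hold if $|a|\ne1$ and $q$ is small. Indeed, as $q\to0$, the constant $\Xi$ of [1, Assumption 2] tends to $\min\{|a|,1/|a|\}<1$. Our results hold for all $q,r>0$, so they cover this case.

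**Definition 1.** The *Nash gap* and the *cost ratio* of $\mu^*$ are
$$\epsilon_N=J_i^N(\mu^*,\mu^{-i*})-\inf_\pi J_i^N(\pi,\mu^{-i*}),\qquad \rho_N=\frac{J_i^N(\mu^*,\mu^{-i*})}{\inf_\pi J_i^N(\pi,\mu^{-i*})},$$
where $\pi$ ranges over centralized policies.

All our lower bounds on these quantities use decentralized deviations. In the proofs, we rescale so that $\alpha=1$. We also take $a\ge0$, since multiplying the signals by alternating signs replaces $a$ with $-a$.

## III. Nash Gap Analysis

### A. Best-Response Control

We first reduce the game to an estimation problem by the standard completion of squares (cf. [6]). For a bounded process $z$, let
$$D(z)=\limsup_{T\to\infty}\frac1T\sum_{k<T}\mathbb E(e_k-z_k)^2,\qquad V(z)=Kw^2+\lambda D(z).$$

**Proposition 1.**

(i) $J_i^N(\mu^*,\mu^{-i*})\le V(0)$, and $J_i^N(\pi,\mu^{-i*})\ge(1-1/N)^2V(\beta)$ for every centralized $\pi$.

(ii) Suppose $\mathbb Ee_k=0$ for all $k$. Then $J_i^N(\mu^*,\mu^{-i*})\ge(1-1/N)V(0)$. Moreover, if $z$ is bounded and $z_k$ is a function of $m_{1:k}$, the deviation $U_k=-\Pi(Y_k+z_k)$ costs at most $V(z)+V(0)/N$.

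*Proof.* Under $U_k=-\Pi(Y_k+z_k)$, we have $U_k+\Pi X_k=\Pi(e_k-z_k)$. The state is bounded in $L^2$, because $|a-b\Pi|<1$. Completing squares shows that the long-run average of $\mathbb E(qX_k^2+rU_k^2)$ is $V(z)$.

When all agents use $\mu^*$, their states are i.i.d., so the expected tracking term is $q(1-1/N)\operatorname{Var}X_k$. This gives the first claim of (i). If $\mathbb Ee_k=0$ for all $k$, then $\mathbb EX_k=0$ under $\mu^*$. All cross terms between agents then vanish, and (ii) follows.

For the remaining claim, let $\pi$ have finite cost, and let $\mathcal G$ be generated by the initial states and noises of the other agents. Put $\tilde X_k=X_k-\mathbb E\{X_k|\mathcal G\}$ and $\tilde U_k=U_k-\mathbb E\{U_k|\mathcal G\}$. The other states are $\mathcal G$-measurable, so the expected stage cost is at least $(1-1/N)^2\,\mathbb E(q\tilde X_k^2+r\tilde U_k^2)$.

The pair $(\tilde X,\tilde U)$ obeys the plant equation. Both $\tilde U_k$ and $\tilde X_k-e_k$ are $\mathcal F_k\vee\mathcal G$-measurable. Let $K_j\uparrow K$ and $\lambda_j\uparrow\lambda$ be the Riccati iterates from $K_0=0$. Finite-horizon completion of squares gives
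$$\sum_{k<T}\mathbb E(q\tilde X_k^2+r\tilde U_k^2)\ge\sum_{k<T}\big[K_{T-1-k}w^2+\lambda_{T-1-k}\mathbb E(e_k-\beta_k)^2\big].$$
Dividing by $T$ and taking the upper limit completes the proof. ∎

### B. Failure of the $\epsilon$-Nash Property

The next lemma shows that the bias persists for all time.

**Lemma 1.** For the linear encoder and $a\ne0$, we have $\inf_{k\ge2}\mathbb E\beta_k^2>0$.

*Proof.* **Part 1: A formula for the bias.** Let $\nu$ be the law of $e_{k-1}$ given $\mathcal F_{k-1}$. Then $\delta_k$ has conditional density $p(x)=\int\varphi_w(x-ay)\,\nu(dy)$, which is positive and has bounded derivatives of all orders. Put $\tilde p(x)=p(x)e^{-x^2/2\sigma^2}$, and define the entire functions
$$Z(\theta)=\int_{|x|\ge1}e^{\theta x}\tilde p(x)\,dx,$$
$$F(\theta,z)=\int_{|x|\ge1}\int_{|u|<1}u\,\varphi_w(u-ax+az)\,e^{\theta x}\tilde p(x)\,du\,dx .$$
On $\{\gamma_k=1\}$, the pair $(\delta_k,d_k)$ has density $e^{\theta x}\tilde p(x)\varphi_\sigma(d)$, where $\theta=d/\sigma^2$. On this event, the jump is therefore $m(\theta)=Z'(\theta)/Z(\theta)$, and
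$$\mathbb E\{\beta_{k+1}|\mathcal F_k\}=\mathbb E\{(1-\gamma_{k+1})\delta_{k+1}|\mathcal F_k\}=F(\theta,m(\theta))/Z(\theta).$$
Consequently,
$$\mathbb E|\beta_{k+1}|\ge\mathbb E\Psi(\nu),\qquad \Psi(\nu):=\int\big|F\big(y/\sigma^2,m(y/\sigma^2)\big)\big|\,\varphi_\sigma(y)\,dy.\tag{2}$$

**Part 2: $\Psi(\nu)>0$ for every $\nu$.** The function $Z$ has order at most two. If it had no zero, Hadamard's factorization theorem would make it the exponential of a polynomial of degree at most two. Then $\tilde p\,\mathbb I\{|x|\ge1\}$ would be a multiple of a Gaussian density, which is false.

Thus $Z$ has a complex zero $\theta_0$, and $m$ has a simple pole there. For all large real $t$, we can therefore choose $\theta_t$ with $m(\theta_t)=\mathrm it$ and $\theta_t\to\theta_0$. Put $s=at/w^2$ and $\psi_\theta(x,u)=u\varphi_w(u-ax)e^{\theta x}\tilde p(x)$. Then
$$e^{-a^2t^2/2w^2}F(\theta_t,\mathrm it)=\int_{|x|\ge1}\int_{|u|<1}\psi_{\theta_t}(x,u)\,e^{\mathrm is(ax-u)}\,du\,dx.$$
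All derivatives of $\psi_\theta$ decay rapidly in $x$, uniformly for $\theta$ near $\theta_0$. Repeated integration by parts in both variables shows that the right side equals
$$-\frac1{as^2}\Big[\sum_{x,u=\pm1}xu\,\psi_{\theta_0}(x,u)\,e^{\mathrm is(ax-u)}+o(1)\Big].$$
The frequency $a+1$ comes only from $(x,u)=(1,-1)$, and its coefficient is nonzero. Hence the sum does not tend to zero as $s\to\infty$.

It follows that $F(\theta,m(\theta))$ is not identically zero on the connected set $\{Z\ne0\}$, where it is holomorphic. Its real zeros are then isolated, so $\Psi(\nu)>0$.

**Part 3: Uniformity.** Weak convergence of $\nu$ gives bounded pointwise convergence of $p$. By dominated convergence and Fatou's lemma, $\Psi$ is lower semicontinuous. It therefore has a positive minimum on the compact set $\{\nu:\int x^2d\nu\le2\sup_k\mathbb Ee_k^2\}$. By Markov's inequality, the law in (2) lies in this set with probability at least $1/2$, for every $k$. ∎

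**Theorem 1.** For the linear encoder, $a\ne0$, and all $\alpha,w,\sigma>0$,
$$\lim_{N\to\infty}\epsilon_N=\lambda\,[D(0)-D(\beta)]>0 .$$

*Proof.* Reversing the signs of the initial state and all noises reverses $e$, so $\mathbb Ee_k=0$. Given $\mathcal F_{k-1}$, the jump $m(\theta)$ is strictly increasing, since its derivative is a variance. So the jump is almost surely nonzero at a transmission, and it determines $d_k$. By induction, $\beta_k$ is almost surely a function of $m_{1:k}$.

Proposition 1 with $z=\beta$ now gives $\epsilon_N\to V(0)-V(\beta)$. This is positive by Lemma 1 and the identity $\mathbb Ee_k^2=\mathbb E(e_k-\beta_k)^2+\mathbb E\beta_k^2$. ∎

**Remark 1.** The policy can be repaired. With the linear encoder, let every agent use $U_k=-\Pi(Y_k+\beta_k)$. The proof of Proposition 1(i) then gives a gap of at most $2V(\beta)/N$. This is the order obtained in [10] without communication constraints.

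### C. Cost Ratio Analysis

For the two lemmas below, let $\alpha=1$, $a>1$ and $w\le1$. Set $t_0=0$, and let $t_1<t_2<\cdots$ be the transmission times. *Cycle $n$* is the interval $[t_n,t_{n+1})$.

Let $\nu_n$ be the law of $e_{t_n}$ given $\mathcal F_{t_n}$. It has mean zero. Whatever the encoder, the error in cycle $n$ follows the chain
$$\xi_{j+1}=a\xi_j+W_j,\qquad \xi_0\sim\nu_n,\qquad L=\min\{j\ge1:|\xi_j|\ge1\}.$$
The cycle has length $L$, and $\delta_{t_{n+1}}=\xi_L$. Starting from $\xi_0=x$, we have $\xi_j=a^j(x+M_j)$, where $M$ is a Gaussian martingale with
$$w^2/a^2\le\operatorname{Var}M_j\le w^2/(a^2-1)\qquad(j\ge1).$$
Define
$$S(x)=\mathbb E_x\sum_{j<L}\xi_j^2,\qquad \ell=2+\log_a\frac1w+\frac a{a-1},\qquad\Delta=a-1+(3\ell)^{1/4}w .$$

**Lemma 2.** For every $x$:

(i) $\mathbb E_xL\le\ell$.

(ii) The overshoot $\Omega=(|\xi_L|-1)\,\mathbb I\{|\xi_{L-1}|<1\}$ satisfies $\mathbb E_x\Omega^2\le\Delta^2$.

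(iii) $1-x^2-w^2\ell\le(a^2-1)S(x)\le(1+\Delta)^2+(a^2-1)x^2$. If $|x|<1$, the upper bound improves to $(1+\Delta)^2-x^2$.

*Proof.* For $j\ge1$, we have $\mathbb P_x(L>j)\le\mathbb P_x(|\xi_j|<1)\le\min\{1,a^{1-j}/w\}$. Summing gives (i).

Next, $\Omega\le a-1+|W_{L-1}|$, and $\mathbb EW_{L-1}^4\le\mathbb E\sum_{j<L}W_j^4\le3w^4\ell$. This gives (ii).

Summing the increments of $\xi_j^2$ yields
$$\mathbb E_x\xi_L^2-x^2=(a^2-1)S(x)+w^2\,\mathbb E_xL .$$
This proves the lower bound in (iii), and the upper bound for $|x|<1$. The Markov property at time one gives the general upper bound. ∎

We will pass from cycles to time averages as follows. Let $n_T=\sum_{n\ge1}\mathbb P(t_n<T)$. By Lemma 2(i), $n_T+1\ge T/\ell$, so $\bar\gamma:=\limsup n_T/T\ge1/\ell$. For bounded $z$,
$$\sum_{k<T}\mathbb E(e_k-z_k)^2=\sum_n\mathbb E\Big\{\sum_{t_n\le k<t_{n+1}}(e_k-z_k)^2;\ t_n<T\Big\}+O(1).\tag{3}$$
Indeed, the extra instants on the right are silent, and their expected number is at most $\ell$. We call the inner sum the *cycle cost* of $z$. Also, by (1),
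$$Kw^2\le\lambda\bar\gamma\,\frac{w^2\ell}{a^2-1}.\tag{4}$$

The next lemma bounds the uncertainty that must remain in every cycle. It is the source of the exponent $1/3$.

**Lemma 3.** There is $w_0=w_0(a)>0$ such that, for $w\le w_0$ and every zero-mean law $\nu$ of finite variance,
$$u(\nu):=\sum_{j\ge0}\mathbb P_\nu(L>j)\operatorname{Var}_\nu(\xi_j\mid L>j)\ge c\,w^{2/3}.$$

*Proof.* For independent chains started at $x$ and $x'$, let
$$G(x,x')=\mathbb E\sum_{j<\min(L,L')}(\xi_j-\xi_j')^2,\qquad g=\iint G\,d\nu\,d\nu .$$
A variance is half the mean squared difference of two independent copies. Hence $u(\nu)\ge g/2$, and the term $j=0$ gives $\int x^2d\nu\le g/2$.

**Step 1: Pairs of chains.** By Kolmogorov's inequality, we can choose $\kappa=\kappa(a)\in(0,1)$ with
$$\mathbb P\{\sup_j|M_j|\ge(1/\kappa-1)w\}\le0.05 .$$
Put $w_0=\kappa/a$ and $y=\max\{|x|,|x'|,w\}$.

If $y\le w_0$, choose $j\ge1$ with $\kappa/a<a^jy\le\kappa$. Then $L,L'>j$ with probability at least $0.9$. With probability at least $0.15$, the Gaussian difference satisfies $|\xi_j-\xi_j'|\ge a^j(|x-x'|+w/a)$. Both events occur with probability at least $0.05$, so
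$$G(x,x')\ge c\,\frac{(|x-x'|+w)^2}{y^2}\qquad(y\le w_0).\tag{5}$$
In particular, $G(x,x')\ge c$ whenever $xx'\le0$. For $y\le w_0$ this follows from (5), and for $y>w_0$ it follows from the term $j=0$.

**Step 2: The zero-mean constraint.** By reflection, assume $\nu(x\ge0)\ge1/2$. Step 1 gives $\nu(x<0)\le Cg$. Since $\nu$ has mean zero, the Cauchy–Schwarz inequality yields
$$\int|x|\,d\nu=2\int_{x<0}|x|\,d\nu\le2\Big(\nu(x<0)\int x^2d\nu\Big)^{1/2}\le C_1g,$$
with $C_1$ depending only on $a$. Thus $\nu(|x|\le y_0)\ge1/2$ for $y_0=\max\{2C_1g,w\}$.

If $y_0>w_0$, then $g\ge c$. Otherwise, (5) gives $g\ge cw^2/y_0^2$, so either $g\ge c$ or $g^3\ge cw^2$. In every case, $g\ge cw^{2/3}$. ∎

**Theorem 2.** For every encoder satisfying Assumption 1,
$$\limsup_{N\to\infty}\rho_N\le\begin{cases}1/(1-a^2),&|a|<1,\\[2pt] C\max\{1,\alpha/w^2\}^{1/3},&|a|>1.\end{cases}$$

*Proof.* By Proposition 1(i), it suffices to bound $V(0)/V(\beta)$.

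Let $a<1$. Separating transmissions from silent instants gives
$$\mathbb Ee_k^2\le\mathbb E(e_k-\beta_k)^2+a^2\mathbb Ee_{k-1}^2+w^2 .$$
Hence $(1-a^2)D(0)\le D(\beta)+w^2$. Since $\lambda\le a^2K$, this implies $(1-a^2)V(0)\le V(\beta)$.

Let $a>1$. If $w>w_0$, then $V(0)-V(\beta)\le\lambda\le(a/w_0)^2V(\beta)$.

If $w\le w_0$, condition on $\mathcal F_{t_n}$. The expected cycle cost of $\beta$ is $u(\nu_n)\ge cw^{2/3}$. The expected sum of $\beta_k^2$ over the cycle is at most $\mathbb E\sum_{1\le j<L}\xi_j^2\le C$, by Lemma 2(iii). By (3), $D(0)\le(1+Cw^{-2/3})D(\beta)$, which proves the claim. ∎

## IV. Examples

### A. A Worst-Case Encoder

We now show that the unstable bound in Theorem 2 is attained. The encoder maintains a posterior with three clusters. The main cluster holds almost all the mass. A light and distant cluster pulls the conditional mean away from it, and this known offset grows until it reaches the threshold. A second light cluster reaches the opposite threshold at the same instant, and becomes the distant cluster of the next cycle.

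**Theorem 3.** Let $|a|>1$ and $\alpha,w,\sigma>0$. There is a deterministic predictive encoder satisfying Assumption 1 such that, for all $b\neq0$ and $q,r>0$,
$$\liminf_{N\to\infty}\rho_N\ge c\max\{1,\alpha/w^2\}^{1/3}.$$

*Proof.* Since $\rho_N\ge1$, we may assume that $w$ is small in terms of $a$. Set
$$s=\sqrt a,\quad H=\big\lceil\tfrac23\log_a(1/w)\big\rceil,\quad\zeta=sa^{-H},\quad\theta=\frac\zeta{2s},\quad h=w\zeta^2.$$
Both $\zeta$ and $\varsigma^2:=\operatorname{Var}(a^HM_H)$ lie between $cw^{2/3}$ and $Cw^{2/3}$. The target posteriors are
$$\Lambda_0=\langle0\rangle,\qquad\Lambda_1=\frac{\langle\zeta\rangle+\theta\langle-\zeta\rangle+\theta\langle\zeta-2s\rangle}{1+2\theta}.$$
Both have mean zero and variance at most $C\zeta$.

**Step 1: The encoder.** Use the linear encoder at $t_1$, and let $\chi=\operatorname{sgn}m_{t_1}$. We describe later transmissions for $\chi=1$, and use the mirror image for $\chi=-1$. The error process is then symmetric in law, so $\mathbb Ee_k=0$.

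We split the prior into prescribed posteriors, as in Bayesian persuasion [11]. For integrable $p\ge0$, define
$$f(x)=\frac{\mathbb I\{1\le x<2s\}}{1+2\theta}\min\Big\{p(x),\,2p(x-2\zeta),\,\frac{p(x-2s)}\theta\Big\},\qquad\Phi(p)=(1+2\theta)\int f .$$
The functional $\Phi$ is monotone, positively homogeneous, and $(3+1/\theta)$-Lipschitz in $L^1$. Moreover,
$$f(x)+\theta f(x+2\zeta)+\theta f(x+2s)\le p(x).\tag{6}$$
To check (6), note that its third term vanishes for $x\ge0$, and its first two terms vanish for $x<0$.

At a transmission, let $p$ be the density of $\delta_k$ given $\mathcal F_{k-1}$ and $\gamma_k=1$. When $\delta_k=x$, *mark* it with shift $0$, $2\zeta$ or $2s$, with probabilities equal to the three terms on the left of (6) divided by $p(x)$. Otherwise leave it unmarked. The probability of a mark is $\Phi(p)$. Send $c_k=\Gamma y$, where $\Gamma$ is a gain and
$$y=\begin{cases}h\lfloor(x+\text{shift})/h\rfloor+h/2,&\text{if marked},\\ h\lfloor x/h\rfloor,&\text{otherwise}.\end{cases}$$

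The randomization can be removed. Cut the line at the points of $h\mathbb Z$, $h\mathbb Z-2\zeta$ and $h\mathbb Z-2s$. On each resulting interval, the four possible symbols are constant. Assign the four choices to consecutive subintervals with the same $p$-masses as under the lottery.

**Step 2: The posterior.** For $y\in h\mathbb Z$, let $P_y=\langle y\rangle$. For $y\in h\mathbb Z+h/2$, let $P_y$ be the translate of $\Lambda_1$ with atoms $y$, $y-2\zeta$ and $y-2s$. Given a marked symbol, the three shifts have probabilities in the ratio $1:\theta:\theta$. Hence the law of $\delta_k$ given any symbol $y$ is within $\mathcal W$-distance $h$ of $P_y$.

Let $\hat y$ be the point of $(h/2)\mathbb Z$ nearest to $d_k/\Gamma$. The difference $\hat y-y$ depends only on $v_k$. We can thus fix $\Gamma$ so large that
$$\mathbb P(\hat y\ne y)\le\zeta,\qquad\mathbb E\big[h+(|\hat y-y|+2s)\,\mathbb I\{\hat y\ne y\}\big]^2\le2h^2 .$$

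For $n\ge2$, let $I_n=1$ if $\hat y\notin h\mathbb Z$ at time $t_n$, and $I_n=0$ otherwise. Put $\omega_n=\mathcal W(\nu_n,\Lambda_{I_n})$. The decoder's posterior is a mixture of the laws given $y$, and $\mathcal W(P_y,P_{\hat y})\le|\hat y-y|+2s$. Since $\mathcal W^2$ is convex under mixing and does not increase when both laws are centered,
$$\mathbb E\{\omega_n^2\mid\mathcal F_{t_{n-1}},t_n\}\le2h^2.\tag{7}$$
In particular, Assumption 1 holds.

Given the past, the jump is a real-analytic function of $d_k$. It tends to infinity with $d_k$, because $y$ is unbounded above and $|\delta_k-y|\le2s+h$. So it is almost surely nonzero. The jumps therefore reveal $\chi$ and all transmission times.

**Step 3: Regeneration.** Let $p_j^\nu$ be the sub-probability density of $\xi_L$ on $\{L=j\}$ when $\xi_0\sim\nu$. By homogeneity, the next symbol is marked with conditional probability $\bar\Phi(\nu_n)$, where $\bar\Phi(\nu)=\sum_j\Phi(p_j^\nu)$.

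The densities of $\xi_1$ under $\nu$ and $\nu'$ differ in $L^1$ by at most $a\mathcal W(\nu,\nu')/w$. The pair $(L,\xi_L)$ is obtained from $\xi_1$ by a Markov kernel. Therefore
$$|\bar\Phi(\nu)-\bar\Phi(\nu')|\le C\,\frac{\mathcal W(\nu,\nu')}{\zeta w}.\tag{8}$$
We claim that
$$\bar\Phi(\Lambda_1)\ge1-C\zeta,\qquad\bar\Phi(\Lambda_0)\ge c.\tag{9}$$

For the first bound, a chain started at $\pm\zeta$ has $L=H$ whenever $\sup_j|M_j|<(1-1/s)\zeta$. By the Gaussian maximal inequality, this fails with probability at most $2e^{-c/\zeta}$. Thus $(1+2\theta)p_H^{\Lambda_1}$ dominates a function within $4e^{-c/\zeta}$ in $L^1$ of $\varphi_\varsigma(\cdot-s)+\theta\varphi_\varsigma(\cdot+s)$. The properties of $\Phi$ give
$$(1+2\theta)\bar\Phi(\Lambda_1)\ge\int_{|x|<s-1}\min\{\varphi_\varsigma(x),2\varphi_\varsigma(x-2\zeta)\}\,dx-C\zeta .$$
The ratio $\varphi_\varsigma(x-2\zeta)/\varphi_\varsigma(x)=e^{2\zeta(x-\zeta)/\varsigma^2}$ is at least $1/2$ on an interval $|x|\le c$. By Chebyshev's inequality, the integral is at least $1-C\zeta$.

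For the second bound, start from zero, and let $j\le\ell$ be the first index with $\operatorname{Var}\xi_j\ge1$. This variance is at most $a^2+1$. Condition on $\xi_j=x$, where $1\le|x|\le(s+a)/2$. For $i<j$, the conditional mean of $\xi_i$ has modulus at most $|x|/a\le(s+a)/(2a)<1$. Its conditional variance is at most
$$\operatorname{Var}(\xi_i-a^{i-j}\xi_j)\le w^2/(a^2-1).$$
An earlier exit thus has conditional probability at most $C\ell w^2\le1/2$. Hence $p_j^{\Lambda_0}\ge c$ on fixed neighborhoods of $s$ and $-s$, and $\Phi(p_j^{\Lambda_0})\ge c$. This proves (9).

By (8), (9) and the choice of $\Gamma$, for $n\ge2$,
$$\mathbb P(I_{n+1}=0\mid\mathcal F_{t_n})\le(1-c)\,\mathbb I\{I_n=0\}+C\zeta+\frac{C\omega_n}{\zeta w}.$$
Let $B_T=\sum_{n\ge2}\mathbb P(I_n=0,\,t_n<T)$. Multiply by $\mathbb I\{t_n<T\}$, take expectations, and sum using (7). We obtain $B_T-1\le(1-c)B_T+C\zeta n_T$, and so
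$$B_T\le C\zeta n_T+O(1).\tag{10}$$

**Step 4: The deviation.** In each cycle $n\ge2$, set $z_{t_n+j}=\chi\zeta a^j$ for $j<H$. Set $z=0$ at all other times. By Step 2, $z$ is a function of the jumps.

From any initial error $x$, the expected cycle cost of $z$ is at most $C(1+x^2)$, by Lemma 2(iii). If $|x-\zeta|\le w$, then $\mathbb E_x(\xi_j-\zeta a^j)^2\le Cw^2a^{2j}$. In that case the first $H$ steps cost at most $C\zeta$. The later steps cost at most
$$C\,\mathbb P_x(L>H)\le C\,\mathbb P_x(|\xi_H-s|>s-1)\le C\zeta .$$

When $I_n=1$, an optimal coupling with $\Lambda_1$ gives $\nu_n(|x-\zeta|>w)\le2\theta+\omega_n^2/w^2$. In all cases, $\int x^2d\nu_n\le C\zeta+2\omega_n^2$. The expected cycle cost of $z$ given $\mathcal F_{t_n}$ is therefore at most
$$C\big(\zeta+\omega_n^2/w^2+\mathbb I\{I_n=0\}\big).$$
By (3), (7) and (10), $D(z)\le C\zeta\bar\gamma$. Since $w^2\ell\le C\zeta$, (4) then gives $V(z)\le C\lambda\zeta\bar\gamma$.

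On the other hand, Lemma 2(iii) and (7) give
$$(a^2-1)D(0)\ge(1-C\zeta)\bar\gamma .$$
Hence $V(0)/V(z)\ge c/\zeta\ge cw^{-2/3}$, and Proposition 1(ii) completes the proof. ∎

### B. The Linear Encoder

The preceding encoder was designed to be bad for $\mu^*$. The loss can also be substantial with no coding at all. For a weakly unstable plant, the prediction error at a transmission is usually close to $\pm\sqrt\alpha$. The decoder hedges between the two signs. The following silence confirms the likelier one, so the hedge becomes a known error that grows for a whole cycle.

**Theorem 4.** Use the linear encoder with $\alpha=1$, $\sigma\in(0,1)$, $a=1+\eta$ and $w=\eta$. Then
$$\liminf_{\eta\downarrow0}\ \inf_{b\ne0,\ q,r>0}\ \liminf_{N\to\infty}\rho_N\ge\frac{2(1-\sigma^2)}{1+40\sigma^2}.$$
The right side tends to $2$ as $\sigma\to0$.

*Proof.* Fix $R\ge1$. Below, $o(1)$ refers to $\eta\to0$ with $R$ and $\sigma$ fixed, uniformly in $n$ and $T$. Since $\ell=O(\eta^{-1}\log(1/\eta))$, we have $w^2\ell=o(1)$ and $\Delta=o(\sqrt\eta)$. We measure cycle costs in units of $1/(a^2-1)$. The *frequency* of events $A_n$ is $\limsup_Tn_T^{-1}\sum_{n\ge1}\mathbb P(A_n,\,t_n<T)$.

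For $n\geq1$, put
$$x_n=e_{t_n},\qquad\hat x_n=\operatorname{sgn}(m_{t_n})-m_{t_n}.$$
Call cycle $n$ *regular* if $|x_n|<1$ and $|x_n-\hat x_n|\le\sqrt\eta$. Call it *centered* if $|\hat x_n|<R\sqrt\eta$.

In a cycle that is not centered, set $z_{t_n+j}=a^j\hat x_n$ as long as this has modulus below one. Set $z=0$ at all other times. As in Theorem 1, $\mathbb Ee_k=0$ and $z$ is a function of the jumps.

**Step 1: Irregular cycles.** Comparing the decoder with the estimate $d_{t_n}$ gives
$$\mathbb E\{x_n^2\mid\mathcal F_{t_{n-1}},t_n\}\le\sigma^2.\tag{11}$$
If $|x_n|<1$, then $m_{t_n}$ and $\delta_{t_n}$ have the same sign, so $|x_n-\hat x_n|=|\delta_{t_n}|-1$. An irregular cycle therefore requires one of three events:

- $|x_n|\ge1$, which has frequency at most $\sigma^2$.
- The previous cycle has length one. This has frequency at most $4\sigma^2+o(1)$, since $\mathbb P_x(L=1)=o(1)$ for $|x|<1/2$.
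- The previous cycle has overshoot $\Omega>\sqrt\eta$, which has frequency at most $\Delta^2/\eta=o(1)$.

In any cycle, Lemma 2(iii) bounds the expected cost of $z$, given $\mathcal F_{t_n}$ and $x_n$, by $2(1+\Delta)^2+2(a^2-1)x_n^2+2a^2$ units. Irregular cycles thus contribute at most $20\sigma^2+o(1)$ units to the average cycle cost.

**Step 2: Regular cycles.** A regular centered cycle costs at most $1+o(1)$ units, by Lemma 2(iii).

Consider a regular cycle that is not centered. Let $H$ be the first index with $a^H|\hat x_n|\ge1$. Then $a^H|\hat x_n|\le2$, so $\eta a^{2H}\le4/R^2$. Also,
$$\mathbb E(\xi_j-a^j\hat x_n)^2\le2\eta a^{2j}.$$
The steps $j<H$ therefore cost at most $8/R^2$ units. By Lemma 2(iii), the remaining steps cost at most
$$\mathbb E\{(1+\Delta)^2-\xi_H^2;\ L>H\}\le2\,\mathbb E|\xi_H-a^H\hat x_n|+o(1)\le6/R+o(1).$$
The total is at most $14/R+o(1)$ units.

**Step 3: Regular centered cycles have frequency at most $1/2+o(1)$.** It suffices to show that two of them are rarely adjacent. We prove
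$$\mathbb P\big(|x_n|\le(R+1)\sqrt\eta,\ \text{cycle }n+1\text{ centered}\mid\mathcal F_{t_n}\big)=o(1).\tag{12}$$

Condition on $\mathcal F_{t_n}$. The next jump $m$ is then a function of $L$ and $d=\xi_L+v$. If cycle $n+1$ is centered, then $|m|>1-R\sqrt\eta$. The case $L=1$ contributes $o(1)$ to (12). We treat the event
$$E=\{L\ge2,\ m>1-R\sqrt\eta\};$$
the negative sign is handled in the same way.

Since $m$ is a conditional mean, $\mathbb E\{\xi_L;E\}\ge\mathbb P(E)-R\sqrt\eta$. On $E$, we also have $\xi_L\le1+\Omega-2\,\mathbb I\{\xi_L<0\}$. Hence
$$\mathbb P(E,\ \xi_L<0)\le(R\sqrt\eta+\Delta)/2=o(1).\tag{13}$$

We transfer this bound to $\xi_L>0$ by reflecting the path. Fix a starting point $|x|\le(R+1)\sqrt\eta$. Put
$$j_0=\lceil1/\eta\rceil,\qquad y_j=2x(1-j/j_0)^+,\qquad\tilde\xi_j=y_j-\xi_j .$$
The chain $\tilde\xi$ also starts at $x$. Its noise is $\tilde W_j=-W_j+y_{j+1}-ay_j$, and
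$$w^{-2}\sum_j(y_{j+1}-ay_j)^2\le16x^2j_0\le32(R+1)^2 .$$
Let $\tilde L$ be its exit time, and set $\tilde v=v-2\tilde\xi_{\tilde L}\,\mathbb I\{|\tilde\xi_{\tilde L}|\le2\}$. By the Gaussian shift formula, the law of $(\tilde W,\tilde v)$ has a density with respect to that of $(W,v)$. The second moment of this density is at most
$$A^2:=\exp\{32(R+1)^2+16/\sigma^2\}.$$

By Kolmogorov's inequality and Lemma 2(ii), with probability $1-o(1)$ we have $\max_{j\le j_0}|\xi_j|\le1/2$ and $|\xi_L|\le2$. On this event,
$$\tilde L=L,\qquad\tilde\xi_L=-\xi_L,\qquad\tilde\xi_L+\tilde v=d .$$
So the reflection preserves $E$ and reverses the exit sign. The Cauchy–Schwarz inequality gives
$$\mathbb P_x(E,\ \xi_L>0)\le A\,\mathbb P_x(E,\ \xi_L<0)^{1/2}+o(1).$$
Integrating over these $x$ against $\nu_n$, and using Jensen's inequality and (13), proves (12).

**Step 4: The ratio.** By (3) and Steps 1–3,
$$(a^2-1)D(z)\le\bar\gamma\,\big(\tfrac12+14/R+20\sigma^2+o(1)\big).$$
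By Lemma 2(iii) and (11),
$$(a^2-1)D(0)\ge\bar\gamma\,(1-\sigma^2-o(1)).$$
By (4), $(a^2-1)Kw^2/\lambda=\bar\gamma\,o(1)$, uniformly in $b,q,r$. Apply Proposition 1(ii), let $\eta\to0$, and then let $R\to\infty$. ∎

## V. Conclusion

For identical scalar agents with a nonzero pole and uncoded transmission, we have shown that the mean-field policy of [1] has a Nash gap that no population size removes. For suitable parameters, an agent can nearly halve its cost using only its own decoder outputs. Over all predictive encoders with bounded mean-square error, the limiting cost ratio is at most $1/(1-a^2)$ for stable plants. For each fixed $|a|>1$, its worst case has exact order $\max\{1,\alpha/w^2\}^{1/3}$. We have not determined the worst ratio for the linear encoder alone, under a power constraint, or for vector plants.
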